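# The radius of convergence of scale expansions in principal geodesic analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The effect of curvature on principal geodesic analysis (PGA) can be studied by scaling the data by a factor $\epsilon$ and expanding projections and residuals in powers of $\epsilon$. We ask for which $\epsilon$ these expansions converge. Consider a symmetric space whose sectional curvatures have one sign and absolute value at most $\kappa$. For projection to a geodesic, or to any totally geodesic submanifold through the base point, we show that the expansions converge whenever the data lie within $\pi/(2\sqrt\kappa)$ of that point. This radius is sharp in every non-flat space of this kind, and the same radius holds for the intrinsic mean. We also obtain an integral formula for the residual. It turns the expansion of the PGA objective function into a series of nonnegative terms with an explicit relative error, and in nonpositive curvature this series converges at every scale. The results follow from a holomorphic extension of nearest-point projection to the complex crown of the symmetric space.

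## 1. Introduction

Principal geodesic analysis (PGA), as in [10], describes the variability of data in a Riemannian manifold by projecting the data to geodesics and other submanifolds through their intrinsic mean $\mu$. The projections have closed forms in constant curvature, as in [7]. In general they must be found by numerical optimization, as in [21].

In [16] Lazar and Lin replaced each data point $\mathrm{Exp}_\mu(q)$ by $\mathrm{Exp}_\mu(\epsilon q)$ and expanded projections, objective functions and PGA directions in the *scaling parameter* $\epsilon$. They did this in spheres, in the positive definite matrices $P(n)$ and in the special orthogonal group $SO(n)$. Similar expansions of the intrinsic mean were later obtained in [19], and third derivatives of the squared distance to a point were bounded in [13]. All of these results are of finite order. In the experiments of [16], however, the expansions stayed accurate for widely dispersed data. This raises the question of where the full series converge, which to our knowledge has not been considered.

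For illustration, take unit vectors $q,v$ at an angle $\theta$ in the hyperbolic plane of curvature $-1$. The projection of $\mathrm{Exp}_\mu(\epsilon q)$ to the geodesic with direction $v$ is $\mathrm{Exp}_\mu(tv)$, where
$$\tanh t=\cos\theta\,\tanh\epsilon .$$
Nothing singular happens at any real scale. Yet $t$ is singular at $\epsilon=\operatorname{artanh}(\cos\theta)+i\pi/2$, so its Taylor series can diverge just beyond $\pi/2$. In $P(n)$ no such formula is available, and the complex singularities have to be located without one.

In this paper we show that the hyperbolic plane is the worst case, whatever the dimension and rank of the space. We prove that projection extends holomorphically to complex data, and that it does not increase a natural measure of their imaginary part (Theorem 1). This one inequality gives the sharp radius and bounds on all Taylor coefficients (Theorem 2). It also shows that the derivative of the residual is a Pick function, which leads to the integral formula and to series that converge at every scale (Theorem 3).

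The complex domain we use was introduced in [2]. Its invariant plurisubharmonic functions are studied in [6] and [14]. The closest result to ours is the complex convexity theorem of [11]. It extends the *horospherical* projection onto a maximal flat and bounds its imaginary part, while we treat *nearest-point* projection onto any totally geodesic submanifold. For positive definite matrices, means have been continued to complex matrices with positive real part: see [8] for two matrices, and [18] together with [15] for several. Those methods rely on the matrix order, which a general symmetric space does not have and which projection to a geodesic does not preserve.

*1.1. Outline*

Section 2 fixes notation. In Section 3 we extend the log map, projection and the intrinsic mean to the complex crown. In Section 4 we deduce the radius of convergence and the integral formula. Section 5 gives the constants for spheres, $P(n)$ and $SO(n)$. In Section 6 we discuss the scope of the results.

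## 2. Notations and Definitions

Let $M$ be a symmetric space with distance $\mathrm d$ and sectional curvature $\sec$, and fix $\mu\in M$. Background is in [12]. We consider two cases. In the *Hadamard case* $M$ is simply connected and $\sec\le0$. In the *nonnegative case* $\sec\ge0$.

A subspace $V\subset \mathrm T_\mu M$ is a *Lie triple system* if $H(V)=\mathrm{Exp}_\mu(V)$ is totally geodesic. Every line is a Lie triple system, and in constant curvature every subspace is.

**Definition 1.** Let $V$ be a Lie triple system, $q\in \mathrm T_\mu M$ a unit vector and $p_\epsilon=\mathrm{Exp}_\mu(\epsilon q)$. With $\pi_H$ the nearest-point projection to $H=H(V)$, the *projection coefficient* and the *residual* are
$$t(\epsilon)=\mathrm{Log}_\mu\,\pi_H(p_\epsilon)\in V,\qquad r(\epsilon)=\mathrm d\{p_\epsilon,\pi_H(p_\epsilon)\}^2 .$$

In the Hadamard case these are defined for all real $\epsilon$. In the nonnegative case a geodesic may be dense in a torus. There we project to $\mathrm{Exp}_\mu\{X\in V:|X|<\rho\}$ and take $|\epsilon|<\rho$, where
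$$\rho=\min\Big\{\tfrac12\operatorname{inj}M,\ \pi/(2\sqrt{\max\sec})\Big\}.$$
We check in Section 4.1 that this projection is well defined.

By the symmetry at $\mu$, $t$ is odd and $r$ is even. We denote their Taylor coefficients by $t_k$ and $r_k$. Thus $r_2$ is the squared distance from $q$ to $V$ in $\mathrm T_\mu M$.

**Definition 2.** A number $\kappa>0$ is a *curvature bound for $(q,V)$* if $|\sec\sigma|\le\kappa$ for every plane $\sigma\subset \mathrm T_\mu M$ that contains $q$ or a nonzero vector of $V$.

For the rest of this section and in Section 3, $M=G/K$ is of noncompact type, with base point $o=\mu$. We take $G$ inside its complexification $G_{\mathbb C}$. Let $\Theta$ be the Cartan involution and $\mathfrak g=\mathfrak k\oplus\mathfrak p$ the Cartan decomposition. The metric on $\mathfrak p=\mathrm T_oM$ extends to an invariant complex bilinear form $\langle\,,\rangle$ on $\mathfrak g_{\mathbb C}$. For $Y\in\mathfrak p$ the operator $\operatorname{ad}Y$ is symmetric for the inner product $-\langle\cdot,\Theta\,\cdot\rangle$ on $\mathfrak g$, and
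$$\|\operatorname{ad}Y\|^2=|Y|^2\max\{|\sec\sigma|:Y\in\sigma\}.\tag{1}$$

The form defines a holomorphic metric on $M_{\mathbb C}=G_{\mathbb C}/K_{\mathbb C}$. Its geodesics, which we always take with a real parameter, are the curves $s\mapsto h\exp(s\xi)o$ with $h\in G_{\mathbb C}$ and $\xi\in\mathfrak p_{\mathbb C}$. The covariant derivative of a field $h(s)_*\xi(s)$ along $h(s)o$ is
$$h_*\big(\xi'+[(h^{-1}h')_{\mathfrak k},\xi]\big).\tag{2}$$

**Definition 3.** Let $\Omega=\{Y\in\mathfrak p:\|\operatorname{ad}Y\|<\pi/2\}$. The *complex crown* of $M$ is $\Xi=G\exp(i\Omega)o$.

We use the following fact from [2]; see also [14, §4]. The set $\Xi$ is open in $M_{\mathbb C}$, and $[g,Y]\mapsto g\exp(iY)o$ is a diffeomorphism $G\times_K\Omega\to\Xi$.

For $x=g\exp(iY)o$ put $\beta(x)=go\in M$. A $K$-invariant function $\varphi$ on $\mathfrak p$ defines a function on $\Xi$ by $\varphi(x)=\varphi(Y)$. In particular we set
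$$u(x)=|Y|,\qquad F=u^2/2,\qquad \Xi_a=\{x:\|\operatorname{ad}Y\|\le a\}\quad(a<\pi/2).$$
The function $F$ is bounded. A subset of $\Xi_a$ is relatively compact in $\Xi$ exactly when its image under $\beta$ is bounded.

Using the frame $(g\exp iY)_*$ we write tangent vectors at $x$ as $\xi=\xi_1+i\xi_2$ with $\xi_1,\xi_2\in\mathfrak p$. Then $|\xi|^2=|\xi_1|^2+|\xi_2|^2$ is a $G$-invariant Hermitian metric on $\Xi$.

Finally, $M$ is totally real of maximal dimension in $\Xi$. So holomorphic maps on a connected neighborhood of $M^N$ in $\Xi^N$ that agree on $M^N$ are equal. We call this the identity theorem.

## 3. Holomorphic extension of projections and means

**Theorem 1.** *Let $M$ be a symmetric space of noncompact type.*

*(a) Any $x,p\in\Xi$ are joined by exactly one geodesic $[0,1]\to\Xi$. Its initial velocity $\mathrm{Log}_x\,p$ is holomorphic in $(x,p)$.*

*(b) Let $V$ be a Lie triple system and suppose $\{Y\in V:|Y|<R\}\subset\Omega$. Then $\pi_{H(V)}$ extends to a holomorphic map $\Pi:\{p\in\Xi:u(p)<R\}\to\Xi$, and*
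$$u\{\Pi(p)\}\le u(p).\tag{3}$$

*(c) The intrinsic mean $M^N\to M$ extends to a holomorphic map $\Xi^N\to\Xi$.*

The proof is given in Section 3.2, after three lemmas.

*3.1. Geodesics in the crown*

Write a curve in $\Xi$ as $h(s)o$, where $h=g\exp(iY)$ and $g$ is chosen so that $X=g^{-1}g'\in\mathfrak p$. With $A=\operatorname{ad}Y$,
$$h^{-1}h'=e^{-iA}X+\frac{1-e^{-iA}}{A}Y'.$$
The $\mathfrak p_{\mathbb C}$-part is the velocity $\xi$ of the curve, so
$$\xi_1=\cos(A)X,\qquad \xi_2=\frac{\sin A}{A}Y'.\tag{4}$$
In particular $|d\beta(\xi)|\le|\xi|/\cos a$ on $\Xi_a$. The $\mathfrak k_{\mathbb C}$-part is $W_2-iW_1$, where
$$W_1=\tan(A)\,\xi_1\in\mathfrak k,\qquad W_2=\tan(A/2)\,\xi_2\in\mathfrak k .$$
By (2), a geodesic satisfies $\xi'=-[W_2-iW_1,\xi]$, that is,
$$\xi_1'=-[W_2,\xi_1]-[W_1,\xi_2],\qquad \xi_2'=-[W_2,\xi_2]+[W_1,\xi_1].\tag{5}$$

**Lemma 1.** *Every $K$-invariant convex function $\varphi$ on $\mathfrak p$ is convex along the geodesics of $\Xi$. If $\varphi$ is smooth then*
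$$d\varphi(\xi)=\langle\nabla\varphi(Y),\xi_2\rangle.\tag{6}$$
*Along a geodesic,*
$$F''=\langle A\tan(A)\,\xi_1,\xi_1\rangle+\langle A\cot(A)\,\xi_2,\xi_2\rangle.\tag{7}$$

PROOF. Convolution with a radial mollifier preserves invariance and convexity, so we may assume $\varphi$ is smooth. Let $\eta=\nabla\varphi(Y)$ and $B=\operatorname{ad}\eta$, and let $Q\ge0$ be the Hessian of $\varphi$ at $Y$. Differentiating the invariance of $\varphi$ gives $[\eta,Y]=0$. Differentiating the equivariance of $\nabla\varphi$ gives $QA=B$ on $\mathfrak k$.

Since $A\eta=0$, (4) gives $\varphi'=\langle\eta,Y'\rangle=\langle\eta,\xi_2\rangle$, which is (6). Along a geodesic, (4) and (5) then give
$$\varphi''=\Big\langle Q\frac{A}{\sin A}\xi_2,\xi_2\Big\rangle-\langle BW_2,\xi_2\rangle+\langle BW_1,\xi_1\rangle.$$

Suppose $Y$ is regular. Let $\mathfrak a$ be its centralizer in $\mathfrak p$ and $\mathfrak p=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha$ the root decomposition. Then $\eta\in\mathfrak a$. On $\mathfrak p_\alpha$ the operators $A^2$, $BA$ and $Q$ are the scalars $\alpha(Y)^2$, $\alpha(\eta)\alpha(Y)$ and $Q_\alpha=\alpha(\eta)/\alpha(Y)\ge0$. Using $1/\sin x-\tan(x/2)=\cot x$ we obtain
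$$\varphi''=\langle Q\xi_2^{\mathfrak a},\xi_2^{\mathfrak a}\rangle+\sum_{\alpha>0}Q_\alpha\,\alpha(Y)\Big\{\tan\alpha(Y)\,|\xi_1^\alpha|^2+\cot\alpha(Y)\,|\xi_2^\alpha|^2\Big\}.$$
Every term is nonnegative because $|\alpha(Y)|<\pi/2$. Taking $Q=\mathrm{Id}$ gives (7). Both conclusions extend to singular $Y$, since $\varphi''$ is a continuous function of $(Y,\xi)$. ∎

Lemma 1 controls the imaginary part of a geodesic. The next lemma controls its speed.

**Lemma 2.** *For each $a<\pi/2$ there is a constant $C$ with the following property. Every geodesic $\gamma:[0,1]\to\Xi$ with endpoints in $\Xi_a$ lies in $\Xi_a$ and satisfies*
$$\max_s|\gamma'(s)|\le C(1+D),\qquad D=\mathrm d\{\beta\gamma(0),\beta\gamma(1)\}.$$

PROOF. The first claim is Lemma 1 for $\varphi(Y)=\|\operatorname{ad}Y\|$. Assume $\gamma$ is not constant. Below, $C$ denotes constants depending only on $M$ and $a$.

By (7), $|W_1|^2+|\xi_2|^2\le CF''$. By (5), $(|\xi|^2)'=4\langle[W_1,\xi_1],\xi_2\rangle$. Hence
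$$\big|\,|\xi|'\big|\le C|W_1||\xi_2|\le C\min\{F'',|\xi|^2\}.\tag{8}$$

We first bound the spectrum of $\operatorname{ad}\xi(s)$, which by (5) does not depend on $s$. After translating by $G$ we have $\gamma(0)=\exp(iY_0)o$ and $\gamma(1)=\exp(Z)\exp(iY_1)o$, with $Z\in\mathfrak p$ and $|Z|=D$. The map $\mathcal C(ho)=\operatorname{Ad}\{h\Theta(h)^{-1}\}$ is well defined on $M_{\mathbb C}$. Since $\gamma(1)=\exp(iY_0)\exp\{\xi(0)\}o$, the operator $e^{2\operatorname{ad}\xi(0)}$ is conjugate to
$$\mathcal C\{\gamma(1)\}\,\mathcal C\{\gamma(0)\}^{-1}=e^{\operatorname{ad}Z}e^{2i\operatorname{ad}Y_1}e^{\operatorname{ad}Z}e^{-2i\operatorname{ad}Y_0}.$$
The second and fourth factors are unitary, so the product has norm at most $e^{CD}$. Conjugation by $\Theta$ shows that the spectrum of $\operatorname{ad}\xi$ is symmetric about $0$. Thus each eigenvalue $\lambda$ has $|\operatorname{Re}\lambda|\le CD$, and for all $s$
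$$\operatorname{tr}(\operatorname{ad}\xi_1)^2-\operatorname{tr}(\operatorname{ad}\xi_2)^2=\operatorname{Re}\operatorname{tr}(\operatorname{ad}\xi)^2\le CD^2.\tag{9}$$

Next we bound the speed at one time. As $F$ is bounded and convex on $[0,1]$, we have $|F'|\le C$ on $[\frac14,\frac34]$. So $F''(s_0)\le C$ at some $s_0$ in that interval, and $|\xi_2(s_0)|\le C$. The Killing form is positive definite on $\mathfrak p$, so (9) gives
$$\Lambda:=1+|\xi(s_0)|\le C(1+D).$$

Last, for $s\ge s_0$ the first bound in (8) gives
$$|\xi(s)|\le\Lambda+C\{F'(s)-F'(s_0)\}.\tag{10}$$
Put $\delta=1/(4\Lambda)$. On $[s_0,1-\delta]$ convexity and boundedness give $F'\le C/\delta$, so $|\xi|\le C\Lambda$ there. Integrating (10) and using that $F$ is bounded gives $\int_{1-\delta}^1|\xi|\,ds\le C$. By the second bound in (8), $(\log|\xi|)'\le C|\xi|$. Therefore $|\xi|\le C\Lambda$ on $[1-\delta,1]$ as well. Reversing $\gamma$ covers $s\le s_0$. ∎

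The last lemma is a form of the Kobayashi hyperbolicity of $\Xi$, which is known [9]. We include a proof by Brody's rescaling argument [5].

**Lemma 3.** *For each $a<\pi/2$ there is a constant $C$ such that $|\psi'(0)|\le C$ for every holomorphic map $\psi$ of the unit disc with values in $\Xi_a$.*

PROOF. Suppose $|\psi_j'(0)|\to\infty$. Let $\zeta_j$ maximize $(\frac12-|\zeta|)|\psi_j'(\zeta)|$ on $|\zeta|\le\frac12$, and call the maximum $2L_j$, so that $L_j\to\infty$. Put
$$\chi_j(\zeta)=g_j\psi_j\big(\zeta_j+\zeta/|\psi_j'(\zeta_j)|\big),$$
with $g_j\in G$ chosen so that $\beta\chi_j(0)=o$. Then $|\chi_j'(0)|=1$, and $|\chi_j'|\le2$ on $|\zeta|\le L_j$. A subsequence converges to a holomorphic map $\chi:\mathbb C\to\Xi_a$ with $|\chi'(0)|=1$.

The connection is holomorphic and torsion-free. So the Laplacian of $F\circ\chi$ is the sum of the values of the quadratic form (7) at $\chi'$ and $i\chi'$. As $x\tan x+x\cot x\ge1$ for $|x|<\pi/2$, this sum is at least $|\chi'|^2$. Thus $F\circ\chi$ is a bounded, nonconstant subharmonic function on $\mathbb C$, which is impossible. ∎

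*3.2. Proof of Theorem 1*

(a) Let $\mathcal G\subset \mathrm T\Xi$ be the set of initial velocities of geodesics $\gamma:[0,1]\to\Xi$. It is open. It is also connected, being star-shaped in each fiber. Define the holomorphic map
$$E:\mathcal G\to\Xi\times\Xi,\qquad E\{\gamma'(0)\}=(\gamma(0),\gamma(1)).$$
By Lemma 2, geodesics with endpoints in a compact set have bounded speed and stay in a compact subset of $\Xi$. Hence $E$ is proper. Each fiber of $E$ is a compact analytic subset of an open set in a vector space $\mathrm T_x\Xi$, and so is finite. Since source and target have the same dimension, $E$ is an open map.

By Lemma 1, a geodesic from $o$ to $o$ has $u\equiv0$. It is then a geodesic loop in the Hadamard manifold $M$, and so is constant. At a constant geodesic $dE$ is invertible. Therefore $E$ has degree one, and in particular is onto.

A holomorphic map preserves orientation at its regular points, so every regular value of $E$ has exactly one preimage. If some value had two preimages, openness and Sard's theorem would produce a regular value with two. Thus $E$ is a holomorphic bijection, and hence biholomorphic. For $x,p\in M$, uniqueness shows that $\mathrm{Log}_x\,p$ is the Riemannian log.

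(b) and (c). We treat both parts together, with the following choices.

- For (b): $N=1$, $\varphi(Y)=|Y|^2$ and $0<c<R^2$.
- For (c): $V=\mathfrak p$, $\varphi(Y)=\operatorname{tr}(\operatorname{ad}Y)^{2k}$ with $k\ge1$, and $0<c<(\pi/2)^{2k}$.

In each case $\varphi$ is smooth, convex and invariant, $\nabla\varphi(V)\subset V$, and $\{Y\in V:\varphi(Y)\le c\}$ is a compact subset of $\Omega$. The map to be extended sends $\mathbf p=(p_1,\dots,p_N)\in M^N$ to the minimizer $b(\mathbf p)$ of $\sum_j\mathrm d(\cdot,p_j)^2$ on $H=H(V)$. We extend it to the connected open set
$$U=\{\mathbf p\in\Xi^N:\varphi(p_j)<c\text{ for all }j\}.$$

Let $G_H$ be the group generated by $\exp V$, and put $\Xi_H=G_H\exp\{i(V\cap\Omega)\}o$. Under the identification of $\Xi$ with the open set $G\times_K\Omega$ of $\mathrm TM$, this is the part lying in $\mathrm TH$. So it is a closed submanifold of $\Xi$. For $Y\in V$ the operator $A^2$ preserves $V$. By (4), the tangent spaces of $\Xi_H$ are therefore $V_{\mathbb C}$ in the frames with $g\in G_H$ and $Y\in V$. Thus $\Xi_H$ is a complex submanifold on which the holomorphic metric is nondegenerate.

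Let $P_x:\mathrm T_x\Xi\to \mathrm T_x\Xi_H$ be orthogonal projection for the holomorphic metric. It depends holomorphically on $x\in\Xi_H$. In the frames above it is the complexification of the orthogonal projection $\mathfrak p\to V$. For $\mathbf p\in U$ consider the differential equation on $\Xi_H$
$$\frac{dx_s}{ds}=\frac1N\sum_{j=1}^NP_{x_s}\mathrm{Log}_{x_s}p_j,\qquad x_0=o.\tag{11}$$
By (a), the right side is holomorphic in $(x_s,\mathbf p)$.

By (6) and $\nabla\varphi(V)\subset V$, we have $d\varphi\circ P_x=d\varphi$ on $\Xi_H$. By Lemma 1,
$$d\varphi(\mathrm{Log}_x\,p)\le\varphi(p)-\varphi(x).\tag{12}$$
Writing $\bar\varphi=N^{-1}\sum_j\varphi(p_j)$, we get $\frac{d}{ds}\varphi(x_s)\le\bar\varphi-\varphi(x_s)$. Since $\varphi(x_0)=0$,
$$\varphi(x_s)\le\bar\varphi<c.\tag{13}$$
So $x_s$ stays in a set $\Xi_a$ with $a$ independent of $s$ and $\mathbf p$. For fixed $\mathbf p$, Lemma 2 bounds the speed of $x_s$ by a constant times $1+\mathrm d(o,\beta x_s)$. By Gronwall's inequality the solution exists for all $s\ge0$.

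We now have holomorphic maps $x_s:U\to\Xi_a$, each sending $(o,\dots,o)$ to $o$. By Lemma 3, applied on complex lines, their derivatives are locally uniformly bounded. Along some sequence $s\to\infty$ they therefore converge locally uniformly to a holomorphic map $U\to\Xi$.

For $\mathbf p\in M^N$, equation (11) is the negative gradient flow of the strongly convex function $(2N)^{-1}\sum_j\mathrm d(\cdot,p_j)^2$ on $H$. This flow converges to $b(\mathbf p)$. So the limit map extends $b$, and (13) passes to the limit and gives (3).

By the identity theorem the extensions for different $c$ and $k$ agree on the intersections of their domains, which are connected. The sets $U$ cover the domains stated in (b) and (c). ∎

**Remark 3.1.** The assumption that $H$ is totally geodesic is necessary for (3). Differentiating (3) in imaginary directions at points of $M$ shows that $\pi_H$ is $1$-Lipschitz, and a $1$-Lipschitz retract of a Hadamard manifold is convex. So (3) is a complex form of the classical contraction property of projection.

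## 4. Convergence of the expansions

In this section $M$ is in either case of Section 2, $q$ is a unit vector and $V$ is a Lie triple system. We let $\kappa$ be a curvature bound for $(q,V)$ and put
$$R=\frac{\pi}{2\sqrt\kappa}.$$

*4.1. The radius of convergence*

**Theorem 2.** *(a) The Taylor series of $t$ and $r$ converge for $|\epsilon|<R$. On that interval their sums are $t(\epsilon)$ and $r(\epsilon)$ wherever these are defined. For all $k$,*
$$|t_k|\le R^{1-k},\qquad |r_k|\le2\,r_2\,R^{2-k}.\tag{14}$$

*(b) Suppose $M$ is not flat and $\kappa=\max|\sec|$. Then for $t$, and also for $r$, the infimum of the radius of convergence over all unit vectors $q$ and lines $V$ is exactly $R$.*

PROOF. *The Hadamard case.* Write $M=\mathbb R^m\times M'$ with $M'$ of noncompact type. Embed $\mathbb R^m$ as a flat in a product of $m$ hyperbolic planes of curvature $-\kappa$. This changes neither $t$ nor $r$, and by (1) $\kappa$ remains a curvature bound for $(q,V)$. So we may assume $M$ is of noncompact type. By (1), Theorem 1(b) applies with the present $R$.

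For $\zeta=\epsilon+i\omega$ in the strip $\Sigma=\{|\omega|<R\}$ put
$$p_\zeta=\exp(\zeta q)o=\exp(\epsilon q)\exp(i\omega q)o .$$
By (1) this point lies in $\Xi$. It has $Y=\omega q$ and $u(p_\zeta)=|\omega|$. By Theorem 1, the functions
$$t(\zeta)=\mathrm{Log}_o\Pi(p_\zeta),\qquad r(\zeta)=\langle L,L\rangle,\qquad\text{where } L=\mathrm{Log}_{p_\zeta}\Pi(p_\zeta),$$
extend $t$ and $r$ holomorphically to $\Sigma$. This proves convergence. We claim that on $\Sigma$
$$|\operatorname{Im}t(\zeta)|\le|\omega|,\qquad \omega\operatorname{Im}r'(\zeta)\ge0.\tag{15}$$

Along the geodesic from $o$ to $\Pi(p_\zeta)$ the function $u$ is convex and starts at $0$. By (4) its initial slope is $|\operatorname{Im}t(\zeta)|$. So $|\operatorname{Im}t(\zeta)|\le u\{\Pi(p_\zeta)\}\le|\omega|$ by (3).

For real $\zeta$ the first variation formula gives $r'(\zeta)=-2\langle L,dp_\zeta/d\zeta\rangle$, and this identity continues to $\Sigma$. In our frame $dp_\zeta/d\zeta=q$. By (6), (12) and (3),
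$$-\tfrac12\,\omega\operatorname{Im}r'(\zeta)=\langle\omega q,\operatorname{Im}L\rangle=dF(L)\le F\{\Pi(p_\zeta)\}-F(p_\zeta)\le0 .$$
This proves (15).

A power series $\psi=\sum\psi_k\zeta^k$ with real coefficients that converges for $|\zeta|<R$ satisfies
$$\psi_k\varrho^k=\frac1\pi\int_0^{2\pi}\operatorname{Im}\psi(\varrho e^{i\vartheta})\sin k\vartheta\,d\vartheta\qquad(k\ge1,\ 0<\varrho<R).$$
For $\psi=t$, (15) gives $|t_k|\varrho^k\le\varrho$. For $\psi=r'$ we argue as in [20]. By (15), $\operatorname{Im}r'(\varrho e^{i\vartheta})\sin\vartheta\ge0$, and $|\sin(k-1)\vartheta|\le(k-1)|\sin\vartheta|$. Hence
$$k|r_k|\varrho^{k-1}\le(k-1)\cdot2r_2\varrho .$$
Letting $\varrho\to R$ gives (14).

*The nonnegative case.* Taylor coefficients depend only on a neighborhood of $\mu$. After embedding the flat factor locally in a product of $2$-spheres of curvature $\kappa$, we may assume that $M$ is locally the compact dual of a space $M^*=G/K$ of noncompact type. The two spaces have opposite curvature tensors. So they have the same Lie triple systems and the same curvature bounds.

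The map $\mathrm{Exp}_\mu(X)\mapsto\exp(iX)o$ identifies $M$ locally with a totally geodesic real form of $M^*_{\mathbb C}$, with metric $-\langle\,,\rangle$. Let $\Delta(X,X')$ be the holomorphic extension, near $0$, of the squared distance between $\exp(X)o$ and $\exp(X')o$ in $M^*$. Then
$$\mathrm d_M\{\mathrm{Exp}_\mu X,\mathrm{Exp}_\mu X'\}^2=-\Delta(iX,iX').$$
For small $\zeta$, the function $\Delta(\cdot,\zeta q)$ has a unique critical point on $V_{\mathbb C}$ near $0$, by the implicit function theorem. It gives the projection in $M^*$ when $\zeta=\epsilon$ and in $M$ when $\zeta=i\epsilon$. Thus, near $0$,
$$t(\epsilon)=-i\,t^*(i\epsilon),\qquad r(\epsilon)=-r^*(i\epsilon),\tag{16}$$
where the stars refer to $M^*$. Convergence and (14) follow.

To identify the sums, it suffices to show that $t$ and $r$ are well defined and real analytic for $|\epsilon|<\rho$. Balls of radius less than $\rho$ are strongly convex, and on them the squared distance from the center is analytic with positive definite Hessian. Let $|\epsilon|<\rho'<\rho$, and let $H'$ be the compact convex set $\mathrm{Exp}_\mu\{X\in V:|X|\le\rho'\}$.

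A point $x$ of $H'$ nearest to $p_\epsilon$ lies within $|\epsilon|$ of $p_\epsilon$, so it is unique. It satisfies $\langle\mathrm{Log}_xp_\epsilon,\mathrm{Log}_x\mu\rangle\le0$. Hence the convex function $\mathrm d(\mu,\cdot)^2$ is nondecreasing along the segment from $x$ to $p_\epsilon$, and $\mathrm d(\mu,x)\le|\epsilon|$. So $x$ does not depend on $\rho'$ and is a nondegenerate interior minimum. The implicit function theorem gives analyticity.

*Sharpness.* By (16) it is enough to treat the Hadamard case. Let $\alpha$ be a longest restricted root. By (1), $|\alpha|^2=\kappa$. The vector dual to $\alpha$ and any nonzero vector of $\mathfrak p_\alpha$ span a Lie triple system, which is tangent to a hyperbolic plane of curvature $-\kappa$.

Rescale so that $\kappa=1$. Take $q$ and the line $V$ tangent to this plane, at an angle $\theta\in(0,\pi/2)$. Identifying $V$ with $\mathbb R$,
$$\tanh t=\cos\theta\tanh\epsilon,\qquad r=\operatorname{arsinh}^2(\sin\theta\sinh\epsilon).$$
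At $\zeta_0=\operatorname{artanh}(\cos\theta)+i\pi/2$ we have
$$\cos\theta\tanh\zeta_0=1,\qquad \sin\theta\sinh\zeta_0=i,\qquad \cosh\zeta_0\ne0 .$$
So $t$ and $r'$ are unbounded on the segment from $0$ to $\zeta_0$. Both radii of convergence are at most $|\zeta_0|$, which tends to $\pi/2$ as $\theta\to\pi/2$. ∎

**Remark 4.1.** Put $x=|\epsilon|/R<1$. By (14), truncating $t$ after order $2m-1$ leaves an error of at most $|\epsilon|\,x^{2m}/(1-x^2)$. Truncating $r$ after order $2m$ leaves an error of at most $2r_2\epsilon^2\,x^{2m}/(1-x^2)$. The second bound is relative to the tangent space residual $r_2\epsilon^2$, so it remains informative for data close to $H$.

**Corollary 1.** *Let $q_1,\dots,q_N\in \mathrm T_\mu M$, and let $\kappa_j$ bound $|\sec|$ on the planes containing $q_j$. Let $\mu(\epsilon)$ be the intrinsic mean of the points $\mathrm{Exp}_\mu(\epsilon q_j)$. The Taylor series of $\mathrm{Log}_\mu\,\mu(\epsilon)$ converges when*
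$$|\epsilon|\max_j\sqrt{\kappa_j}\,|q_j|<\pi/2 .$$
*If $M$ is not flat, the constant $\pi/2$ is sharp.*

PROOF. The component of the mean in a flat factor is linear in $\epsilon$. The argument for (16) reduces the rest to noncompact type. There Theorem 1(a) and (c) apply whenever all the points $\exp(\zeta q_j)o$ lie in $\Xi$, and by (1) this holds on the stated disc. For sharpness take the two points given by $q$ and its reflection in $V$ in the hyperbolic plane above. Their mean is $\pi_H(p_\epsilon)$. ∎

*4.2. Expansions that converge at every scale*

The inequalities (15) hold on a whole strip, and so they give more than convergence on a disc.

**Theorem 3.** *There is a positive measure $\nu$ on $[0,1]$, of total mass $r_2$, such that*
$$\kappa\,r(\epsilon)=\int_0^1\frac{\log\{1+\lambda\sinh^2(\sqrt\kappa\,\epsilon)\}}{\lambda}\,d\nu(\lambda)\tag{17}$$
*for all real $\epsilon$ in the Hadamard case, and*
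$$\kappa\,r(\epsilon)=-\int_0^1\frac{\log\{1-\lambda\sin^2(\sqrt\kappa\,\epsilon)\}}{\lambda}\,d\nu(\lambda)\tag{18}$$
*for $|\epsilon|<\min(R,\rho)$ in the nonnegative case. The integrands are defined at $\lambda=0$ by continuity.*

*Put $z=\tanh^2(\sqrt\kappa\,\epsilon)$ in the first case and $z=\sin^2(\sqrt\kappa\,\epsilon)$ in the second. Then on the same ranges*
$$\kappa\,r(\epsilon)=\sum_{j\ge1}c_jz^j,\qquad r_2=c_1\ge c_2\ge\cdots\ge0.\tag{19}$$
*In the Hadamard case we also have, for all real $\epsilon$,*
$$\sqrt\kappa\,t(\epsilon)=\sum_{j\ge0}b_j\tanh^{2j+1}(\sqrt\kappa\,\epsilon),\qquad |b_j|\le\frac1{2j+1}.\tag{20}$$

PROOF. Rescale so that $\kappa=1$, and begin with the Hadamard case. The function $y=\tanh\zeta$ maps $\Sigma$ conformally onto $\mathcal D=\mathbb C\setminus\{y\in\mathbb R:|y|\ge1\}$. It preserves the sign of the imaginary part.

We use Nevanlinna's representation of Pick functions in the following form [4, §V.4]. Suppose $\psi$ is holomorphic on $\mathcal D$, is real on $(-1,1)$, and has $\operatorname{Im}\psi\ge0$ on the upper half-plane. Then there is a finite positive measure $m$ on $[-1,1]$ with
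$$\psi(y)=\psi(0)+\int\frac{y}{1-\tau y}\,dm(\tau).$$
If $\psi$ is odd, taking odd parts gives
$$\psi(y)=\int\frac{y}{1-\tau^2y^2}\,dm(\tau).\tag{21}$$

By (15), formula (21) applies to $r'$ as a function of $y$, and $m$ has mass $r''(0)=2r_2$. With $\lambda=1-\tau^2$,
$$\frac{d}{d\zeta}\,\frac{\log(1+\lambda\sinh^2\zeta)}{\lambda}=\frac{2y}{1-\tau^2y^2}.$$
Integrating from $0$ gives (17) throughout $\Sigma$, where $\nu$ is the image of $m/2$ under $\tau\mapsto1-\tau^2$. Formula (18) follows from (16).

Since $1+\lambda\sinh^2\epsilon=\{1-(1-\lambda)z\}/(1-z)$, expanding the logarithm in (17) gives
$$c_j=\int\frac1j\sum_{k=0}^{j-1}(1-\lambda)^k\,d\nu(\lambda).$$
Expanding (18) gives $c_j=j^{-1}\int\lambda^{j-1}d\nu(\lambda)$. Both sequences are nonnegative and nonincreasing, which proves (19).

Finally let $e\in V$ be a unit vector. By (15), formula (21) applies to both functions $\zeta\pm\langle t(\zeta),e\rangle$. So their Taylor coefficients in $y$ are nonnegative. As $\zeta=\sum_j y^{2j+1}/(2j+1)$, this proves (20). ∎

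The coefficients $c_1,\dots,c_J$ are obtained from $r_2,\dots,r_{2J}$ by substituting one power series into another. No new geometric computation is needed. For example, let $V$ be a line at an angle $\theta$ to $q$, and let $\sigma$ be the plane they span. The fourth-order expansion used in [16] is
$$r(\epsilon)=\epsilon^2\sin^2\theta-\tfrac13\,\epsilon^4\sec(\sigma)\sin^2\theta\cos^2\theta+O(\epsilon^6).$$
In the Hadamard case this gives $c_1=\sin^2\theta$ and $c_2=\frac13\sin^2\theta\,\{2+|\sec\sigma|\cos^2\theta/\kappa\}$.

Now let $M$ be non-flat, take $\kappa=\max|\sec|$, and consider data $p_i=\mathrm{Exp}_\mu(q_i)$. In the nonnegative case assume $|q_i|<\rho$. The PGA objective function is
$$f(V)=\frac1N\sum_{i=1}^N\mathrm d\{p_i,\pi_{H(V)}(p_i)\}^2 .$$
Expand each summand by (19) with $\epsilon=|q_i|$, and let $f^{[J]}(V)$ be the result of keeping $J$ terms. Let $z_*<1$ be the value of $z$ at $\epsilon=\max_i|q_i|$.

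**Corollary 2.** *For every Lie triple system $V$ and every $J\ge1$,*
$$(1-z_*^J)\,f(V)\le f^{[J]}(V)\le f(V).$$
*Consequently, if $\hat V$ minimizes $f^{[J]}$ over a family of Lie triple systems, such as all lines, then*
$$f(\hat V)\le\frac{\inf_Vf(V)}{1-z_*^J},$$
*where the infimum is over the same family.*

PROOF. By (19), $0\le\sum_{j>J}c_jz^j\le z^J\sum_{j\ge1}c_jz^j$. Averaging over the data gives the first claim. Then $(1-z_*^J)f(\hat V)\le f^{[J]}(\hat V)\le f^{[J]}(V)\le f(V)$ for every $V$ in the family. ∎

Corollary 2 makes no assumption on the eigenvalues of the covariance operator. In the Hadamard case it makes none on the dispersion of the data either.

## 5. Expansions in $S^n$, $P(n)$ and $SO(n)$

*5.1. Spheres*

On the sphere of radius $\ell$ every subspace is a Lie triple system and $R=\rho=\pi\ell/2$. So the results cover PGA submanifolds of every dimension, for data in the open hemisphere centered at $\mu$.

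Here (18) can be checked directly. For $\ell=1$ we have $r=\arcsin^2(\sqrt{r_2}\sin\epsilon)$, and
$$\arcsin^2x=-\int_0^1\frac{\log\{1-(1-\tau^2)x^2\}}{1-\tau^2}\,d\tau .$$
Thus $\nu/r_2$ is the distribution of $r_2(1-\tau^2)$ for $\tau$ uniform on $[0,1]$.

*5.2. Positive definite matrices*

As in [16], give $P(n)$, $n\ge2$, the invariant metric with $\langle X,Y\rangle=\frac12\operatorname{tr}(XY)$ at the identity. Its curvature tensor is $-\frac14[[X,Y],Z]$. (The tensor in [16, (21)] is four times this one.) Let $\operatorname{spr}X$ be the difference between the largest and smallest eigenvalues of $X$. For a unit vector $X$, the largest value of $|\sec|$ on planes containing $X$ is $(\operatorname{spr}X)^2/4\le1$.

For unit vectors $q,v$ and $V=\mathbb Rv$, the expansions therefore converge when
$$|\epsilon|<\frac{\pi}{\max\{\operatorname{spr}q,\operatorname{spr}v\}}.\tag{22}$$
The right side is at least $\pi/2$, and by Theorem 2(b) this is the best constant valid for all $q$ and $v$.

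For typical directions (22) is much larger. A vector uniformly distributed on the unit sphere of $\mathrm T_IP(n)$ is a normalized matrix from the Gaussian orthogonal ensemble. By the convergence of the extreme eigenvalues to the edges of the semicircle law [3, §2.1], its spread is asymptotic in probability to $\sqrt{32/n}$. So for $q,v$ sampled as in [16, Figure 4], the guaranteed radius grows like $\pi\sqrt{n/32}$. Beyond that radius, (19) and (20) still converge.

*5.3. The special orthogonal group*

Give $SO(n)$ the metric $-\frac12\operatorname{tr}(XY)$. Let $x_1\ge x_2\ge0$ be the two largest rotation angles of a unit vector $X$, with $x_2=0$ when $n=3$. The largest curvature of a plane containing $X$ is $(x_1+x_2)^2/4$.

The sharp uniform radius of convergence is therefore $\pi$ in $SO(3)$, and $\pi/\sqrt2$ in $SO(n)$ for every $n\ge4$. Here $\rho=\pi/2$. Beyond $\rho$ the series still converge up to these radii, but we do not claim that they give the globally nearest point.

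## 6. Discussion and conclusions

In positive curvature, $\pi/(2\sqrt\kappa)$ is the familiar curvature threshold for uniqueness of the intrinsic mean [1]. In nonpositive curvature means and projections are always unique, and no threshold can be seen at real scales. Theorem 2 and Corollary 1 show that the same number governs the convergence of their expansions in both cases. Theorem 3 shows that in nonpositive curvature the limit comes from the choice of variable, and that it disappears when $\epsilon$ is replaced by $\tanh(\sqrt\kappa\,\epsilon)$.

The results apply to the objective function for the first principal geodesic, to all PGA submanifolds in constant curvature, and to the totally geodesic approximations of [17]. Two of the expansions in [16] are not covered.

The first is projection to $H(V)$ when $V$ is not a Lie triple system. This is the usual situation for the second and later PGA submanifolds in $P(n)$. By Remark 3.1 inequality (3) fails there, and we do not know whether the radius in Theorem 2 remains valid.

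The second is the expansion of the minimizing directions themselves. Its coefficients have the eigenvalue gaps of the covariance operator in their denominators, and we make no claim about its radius. For the first direction, Corollary 2 avoids this dependence by expanding the objective function first and minimizing afterwards.
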